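\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\bbC{\mathbb{C}}\def\bbR{\mathbb{R}}\def\bbT{\mathbb{T}}\def\bbD{\mathbb{D}}
\def\scrB{\mathscr{B}}\def\scrR{\mathscr{R}}\def\scrX{\mathscr{X}}\def\scrU{\mathscr{U}}
\def\bw{\pmb{w}}
\def\ol{\overline}
\def\MM{\mathrm{M}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Var}{Var}

\title{Rational Minimax Approximations for Matrix-Valued Functions on Circles and Intervals: A Universal Bound for the Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
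\maketitle

\begin{abstract}
We consider minimax approximation of a continuous matrix-valued function, in the Frobenius norm, by rational functions of type $(n,n)$ with a common denominator. The convex dual problem behind the {\sf m-d-Lawson} method gives a lower bound for the minimax error. The bound is attained when Ruttan's sufficient condition holds, but this condition can fail. We prove that on a circle, a circular arc or a line segment, the minimax error never exceeds an absolute constant times the dual bound. The constant, which we do not compute, is independent of the function, the degree and the matrix size. Hence Ruttan's certificate always exists up to a universal factor, and for an $s\times t$ function some set of $O(st(n+1))$ nodes determines the continuum error up to that factor. For functions analytic in a disk and continuous on its closure, we also prove that a convex relaxation followed by a linear minimax problem yields an approximant, pole-free in the closed disk, whose error is within an absolute constant of the best. For scalar $H^\infty$ model reduction, whose exact solution is NP-hard, this improves the factor $n+1$ of Megretski and of Sou, Megretski and Daniel to a constant.
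\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Transfer functions, scattering matrices and nonlinear eigenvalue problems all lead to the approximation of a matrix-valued function by rational functions whose entries have the same poles. Let $\scrB\subset\bbC$ be compact and let $F:\scrB\to\bbC^{s\times t}$ be continuous. Write $\scrR_n$ for the set of quotients $P/q$, where $P$ is an $s\times t$ matrix polynomial, $q\not\equiv0$ is a scalar polynomial, and both have degree at most $n$. The minimax problem of \cite{ZZ26,ZZZH25} is
\begin{equation}\label{eq:primal}
\eta_n(\scrB):=\inf_{R\in\scrR_n}\ \sup_{x\in\scrB}\|F(x)-R(x)\|_{\rm F}^2 .
\end{equation}
This problem is not convex. A convex dual was introduced in \cite{ZYYZ25} for scalar functions and in \cite{ZZZH25} for matrices. For nodes $x_1,\dots,x_m\in\scrB$ and a probability vector $\bw$, put
\begin{equation}\label{eq:dual}
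d(\bw):=\inf\Big\{\sum_k w_k\|F(x_k)q(x_k)-P(x_k)\|_{\rm F}^2:\ \sum_k w_k|q(x_k)|^2=1\Big\},
\end{equation}
the infimum being over $P$ and $q$ of degree at most $n$. Let $d_n(\scrB)$ be the supremum of $d(\bw)$ over all finite sets of nodes and all weights. Weak duality states that $d_n(\scrB)\le\eta_n(\scrB)$.

Zhang and Zhang \cite{ZZ26}, extending the scalar theory of \cite{Ru85,TI93,Zh26}, showed that for a solvable discrete problem, equality is equivalent to Ruttan's sufficient condition for global optimality. They also showed that under Ruttan's condition a minimax approximant on a Jordan domain is minimax on a finite set of boundary nodes. The condition does not always hold, and when it fails these results give no upper bound for $\eta_n$ in terms of $d_n$. Global optimality in general, and the passage from discrete to continuum problems, are listed as open in \cite[Section 6]{ZZ26}.

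The same difficulty is familiar in $H^\infty$ model reduction, where $F$ is analytic in a disk and the approximant must have no poles there. Hankel norm approximation \cite{AAK71,Gl84} provides a lower bound by one singular value, and an upper bound by the sum of all the neglected ones. Megretski \cite{Me06} and Sou, Megretski and Daniel \cite{SMD08} proposed a convex relaxation and proved, for scalar systems, that it yields an error at most $n+1$ times the optimal one. The exact scalar problem was recently shown to be NP-hard \cite{NP26}. We know of no earlier guarantee, for either relaxation, that is independent of the degree.

{\bf Contributions}. Below, $C$ denotes an absolute constant.
\begin{enumerate}
\item[1)] If $\scrB$ is a circle, a closed circular arc or a compact line segment, then for every continuous $F$ and every $n$,
\[
d_n(\scrB)\le\eta_n(\scrB)\le C\,d_n(\scrB)
\]
(Theorem \ref{thm:main}). Some restriction on $\scrB$ is necessary (Example \ref{ex:disk}).
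\item[2)] On these sets, Ruttan's matrix inequality always holds at the level $\eta_n(\scrB)/C$, with at most $(2st+2)(2n+1)$ suitably chosen nodes. The discrete problem on these nodes therefore has the continuum value up to the factor $C$ (Corollary \ref{cor:nodes}).
\item[3)] If $F$ is analytic in the unit disk and continuous on its closure, then the method of \cite{Me06,SMD08}, applied with a common denominator, returns a pole-free approximant with error at most $C$ times the best (Theorem \ref{thm:disk}). Finitely many boundary nodes certify this error up to a constant (Corollary \ref{cor:disk}).
\end{enumerate}

The main obstacle is that Hankel norm approximation controls the error only in BMO. Such an error can accumulate over many scales and be large in the uniform norm. We show that the accumulation can be cancelled wherever the approximant already has poles. The region where it has none is small, and its size is paid for by poles that were not needed.

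Section \ref{sec:dual} describes the dual optimum. Sections \ref{sec:fixed} and \ref{sec:free} treat approximation with prescribed poles and with free poles. The duality gap is bounded in Section \ref{sec:gap}. Section \ref{sec:algorithm} concerns the algorithm on the disk, and Section \ref{sec:conclude} lists what remains open.

{\bf Notation}. We put $g=st$ and identify matrices with vectors in $\bbC^g$, so that the Frobenius norm becomes the Euclidean norm $|\cdot|$. Conjugation is entrywise, and $u\cdot v=\sum_ju_jv_j$. We write $X\lesssim Y$ if $X\le CY$ with an absolute constant; in particular no constant depends on $g$ or on a degree.

The open unit disk is $\bbD$ and the unit circle is $\bbT$, with normalized arc length $\sigma$. The supremum norm on $\bbT$ is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ refer to $\sigma$. The orthogonal projections of $L^2(\bbT)$ onto the Hardy space $H^2$ and its complement $H^2_-$ are $\mathsf P_+$ and $\mathsf P_-$. A function on $\bbT$ is called \emph{holomorphic} if it extends holomorphically to a neighborhood of $\ol\bbD$. The \emph{degree} of a rational function is the number of its poles on the Riemann sphere, each counted with its largest multiplicity among the entries. Thus $\scrR_n$ consists of the functions of degree at most $n$. Finally, $\area(\scrU)=\int_{\scrU}(1-|z|^2)^{-2}dA$ is hyperbolic area, $G(z)=\log(1/|z|)$, and Green's formula reads
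\begin{equation}\label{eq:green}
\int_\bbT\phi\,d\sigma-\phi(0)=\frac1{2\pi}\int_\bbD G\,\Delta\phi\,dA .
\end{equation}

\section{Ruttan's certificates and the dual optimum}\label{sec:dual}
For $\tau\ge0$, let $H_\tau(x)$ be the Hermitian matrix of the form
\[
(P,q)\longmapsto|F(x)q(x)-P(x)|^2-\tau|q(x)|^2
\]
in the coefficients of $P$ and $q$. By homogeneity,
\begin{equation}\label{eq:ruttan}
d(\bw)\ge\tau\quad\Longleftrightarrow\quad\sum_kw_kH_\tau(x_k)\succeq0 .
\end{equation}
Ruttan's condition \cite[Theorem 4.1]{ZZ26} is this matrix inequality, with $\tau$ the squared error of a given approximant and the $x_k$ among its extreme points.

Both $\eta_n$ and $d_n$ are invariant under a M\"obius change of variable that is finite on $\scrB$. Indeed, after the substitution one clears the denominators of $P$ and $q$ by a common factor and absorbs its modulus into the weights. It will therefore suffice to consider $\bbT$ and $[-1,1]$.

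\begin{lemma}\label{lem:dual}
{\rm (i)} If $\tau>d_n(\scrB)$, there are finitely many pairs $(P_i,q_i)$ of degree at most $n$ such that
\begin{equation}\label{eq:sdp}
\sum_i|Fq_i-P_i|^2<\tau\sum_i|q_i|^2\quad\text{on }\scrB.
\end{equation}
{\rm (ii)} If $\scrB=\bbT$ or $[-1,1]$, then $d_n(\scrB)$ is attained with at most $(2g+2)(2n+1)$ nodes.
\end{lemma}
\begin{proof}
(i) The convex hull of $H_\tau(\scrB)$ is compact. By \eqref{eq:ruttan} it does not meet the positive semidefinite cone. Separation gives $Z\succeq0$ with ${\rm tr}(ZH_\tau(x))<0$ on $\scrB$. Write $Z$ as a sum of positive rank-one matrices to obtain \eqref{eq:sdp}.

(ii) Let $e_0=1,e_1,\dots,e_{2n}$ be a basis of the real trigonometric polynomials of degree at most $n$ (for $\bbT$), or of the real polynomials of degree at most $2n$ (for $[-1,1]$). Then $H_\tau(x)$ is a linear function, continuous in $\tau$, of the vector $(e_j,\ |F|^2e_j,\ Fe_j)_j$ evaluated at $x$. This vector lies in an affine hyperplane of $\bbR^{(2g+2)(2n+1)}$. Compactness gives attainment, and Carath\'eodory's theorem bounds the number of nodes.
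\end{proof}

On sets with interior the ratio $\eta_n/d_n$ is not bounded.

\begin{example}\label{ex:disk}
Let $q_k=L^{-k^2}x^k$ and $P_k=kq_k$ for $0\le k\le n$. Put $t_k=|q_k|^2/\sum_j|q_j|^2$ and $F=\sum_kkt_k$. At each $x$, all but two consecutive $t_k$ are at most $L^{-2}$. Hence $\sum_kt_k|F-k|^2\le\frac14+o(1)$ uniformly as $L\to\infty$. Inserting the pairs $(P_k,q_k)$ in \eqref{eq:dual} and summing gives $d_n(\scrB)\le\frac14+o(1)$ for every $\scrB$. Now let $\scrB$ be a sufficiently large closed disk centered at $0$. Then $F(0)=0$, while $F$ equals a constant $n-o(1)$ on the boundary. The mean value property of a pole-free approximant gives $\eta_n(\scrB)\ge n^2/4-o(1)$.
\end{example}

\section{Approximation with prescribed poles}\label{sec:fixed}
Call $\varphi^{k}|_\bbT$ an \emph{atom} if $\varphi$ is an automorphism of $\bbD$ and $k\in\{\pm1,\pm2\}$. We write $\|p\|_\MM\le V$ if $p$ is a uniform limit on $\bbT$ of finite sums $c_0+\sum_{j\ge1}c_ja_j$, with atoms $a_j$, vectors $c_j\in\bbC^g$, and $\sum_{j\ge1}|c_j|\le V$. This seminorm is invariant under automorphisms of $\bbD$, under conjugation, and under $x\mapsto1/x$. With $\varphi_\zeta(x)=(x-\zeta)/(1-\bar\zeta x)$ we have, for $x\in\bbT$,
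\begin{equation}\label{eq:atoms}
\frac{1-|\zeta|^2}{1-\zeta\bar x}=1+\zeta\,\ol{\varphi_\zeta(x)},\qquad
\frac{1-|\zeta|^2}{x-\zeta}=\bar\zeta+\ol{\varphi_\zeta(x)} .
\end{equation}
These two functions and their product thus have $\MM$-seminorm $\lesssim1$.

Throughout, $\delta=1/288$, and $\psi$ is a fixed smooth function on $\bbC$ with $\psi(w)=0$ for $|w|\le\frac14$ and $\psi(w)=1/w$ for $|w|\ge\frac12$.

\subsection{An embedding inequality}
The Riesz projection is unbounded on $L^1$. The next lemma recovers $L^1$ control of the two halves of a function whose spectrum has a gap, in the region where the Blaschke product describing the gap is not close to unimodular. The first half of the proof is a strict subharmonicity argument in the spirit of Stein and Weiss \cite{SW60}. The second half is an integration by parts of the type used in Uchiyama's lemma \cite[Appendix 3]{Ni86}.

\begin{lemma}\label{lem:embed}
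Let $b$ be a finite Blaschke product. Let $f=(f_1,f_2)\not\equiv0$ be holomorphic, with $\bbC^g$-valued components and $f(0)=0$. If $k$ is a holomorphic vector function with $\|k\|\le1$, then
\[
\int_{\{|b|\le1-\delta\}}\Big(\frac{|f'|^2}{|f|}+|f|\,|k'|^2\Big)G\,dA\lesssim\|bf_1+\bar f_2\|_1 .
\]
\end{lemma}
\begin{proof}
Put $\nu=bf_1+\bar f_2$. Near a point where $b\ne0$, choose a branch $\beta=\sqrt b$ and define the harmonic vector
\[
U=(U_0,U_1,U_2)=\big(\beta^2f_1+\bar f_2,\ \ \beta f_1+\bar\beta\bar f_2,\ \ f_1+\bar\beta^2\bar f_2\big).
\]
The function $\rho=|U|$ does not depend on the branch. It is continuous on $\ol\bbD$ and subharmonic off the zeros of $b$, hence subharmonic in $\bbD$. On $\bbT$ each $U_j$ has modulus $|\nu|$. So \eqref{eq:green}, with $\Delta\rho$ a positive measure, gives
\begin{equation}\label{eq:gain}
\int_\bbD G\,\Delta\rho\lesssim\|\nu\|_1 .
\end{equation}
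Where $\rho b\ne0$, put $\lambda=\partial\rho/\rho$, $D=\partial U-\lambda U$ and $D^*=\bar\partial U-\bar\lambda U$. Since $U$ is harmonic,
\begin{equation}\label{eq:laplace}
\Delta\rho=\frac{|\nabla U|^2-|\nabla\rho|^2}{\rho}=\frac{2\,(|D|^2+|D^*|^2)}{\rho}.
\end{equation}
As $\partial U=((\beta^2f_1)',(\beta f_1)',f_1')$, the components of $D$ satisfy
\begin{align}
D_0-\beta D_1&=\beta\beta'f_1-\lambda(1-|b|)\bar f_2,\label{eq:D01}\\
D_1-\beta D_2&=\beta'f_1-\lambda\bar\beta(1-|b|)\bar f_2 .\notag
\end{align}
Subtracting $\bar\beta$ times the first line from the second eliminates $\lambda$:
\[
(1-|b|)\,\beta'f_1=(D_1-\beta D_2)-\bar\beta(D_0-\beta D_1).
\]

We now work on $\Omega=\{|b|\le1-\delta/2\}$. There the last identity gives $|\beta'||f_1|\lesssim|D|$, and therefore $|b'||f_1|\lesssim|D|$. By \eqref{eq:D01}, also $|\lambda||f_2|\lesssim|D|$. Conjugating $U$ and reversing its components interchanges $f_1$ and $f_2$, so $|b'||f_2|+|\lambda||f_1|\lesssim|D^*|$. Moreover $f_1'=D_2+\lambda U_2$, there is a similar formula for $f_2'$, and $\rho\lesssim|f|$. Thus $|f'|+|b'||f|\lesssim|D|+|D^*|$. Note that $\rho$ vanishes only at zeros of $f$, because $(1-|b|^2)f_1=U_2-\bar bU_0$ and similarly for $f_2$. By \eqref{eq:gain} and \eqref{eq:laplace},
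\begin{equation}\label{eq:W}
\int_\bbD WG\,dA\lesssim\|\nu\|_1,\qquad\text{where }W=\mathbf 1_\Omega\Big(\frac{|f'|^2}{|f|}+|f||b'|^2\Big).
\end{equation}
This bounds the first term in the lemma.

For the second term, let $\chi$ be a fixed smooth cutoff with $0\le\chi\le1$, equal to $1$ on $|w|\le1-\delta$ and to $0$ on $|w|\ge1-\delta/2$. Put $v=\chi(b)^2|f|$. From $|\nabla|f||\le|f'|$ and $0\le\Delta|f|\lesssim|f'|^2/|f|$ we get
\[
|\Delta v|\lesssim W,\qquad|\nabla v|^2\lesssim vW .
\]
The function $v$ is Lipschitz, so its Laplacian has no point masses at the zeros of $f$. It vanishes at $0$ and near $\bbT$. Apply \eqref{eq:green} to $v|k|^2$, using
\[
\Delta(v|k|^2)=4v|k'|^2+2\nabla v\cdot\nabla|k|^2+|k|^2\Delta v .
\]
For the finite quantity $Y=\int v|k'|^2G\,dA$ this gives
\[
Y\lesssim Y^{1/2}\Big(\int WG\,dA\Big)^{1/2}+\int WG\,dA .
\]
Hence $Y\lesssim\|\nu\|_1$ by \eqref{eq:W}.
\end{proof}

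\subsection{From two one-sided estimates to a uniform estimate}
For finite Blaschke products $B_1,B_2$, let $\scrR(B_1,B_2)$ be the space of $\bbC^g$-valued functions $R$ on $\bbT$ such that $B_1R$ and $B_2\bar R$ are holomorphic. These are the rational functions whose poles lie among the zeros of $B_1$ and the reflections in $\bbT$ of the zeros of $B_2$, with multiplicity. Their degree is at most $\deg B_1+\deg B_2$.

\begin{proposition}\label{prop:absorb}
Let $\Theta,B_1,B_2$ be finite Blaschke products and let $r\in\scrR(\Theta,\Theta)$. Suppose that there are holomorphic $h_1,h_2$ with
\[
\|B_1r-h_1\|\le\gamma,\qquad\|B_2\bar r-h_2\|\le\gamma .
\]
Put $\scrU=\{z\in\bbD:\ |\Theta(z)|\le\frac12,\ |B_1(z)B_2(z)|>1-\delta\}$. Then there are $R\in\scrR(B_1,B_2)$ and a continuous function $p$ such that
\[
\|r-R-p\|\lesssim\gamma,\qquad\|p\|_\MM\lesssim\gamma\area(\scrU).
\]
If $\scrU$ is empty, one may take $p=0$.
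\end{proposition}
\begin{proof}
If $\Theta$ is constant, so is $r$, and there is nothing to prove. Otherwise, since the statement is invariant under automorphisms of $\bbD$, we may assume $\Theta(0)=0$. We may also assume $\gamma=1$. Put $b=B_1B_2$.

Let $\nu\ne0$ be a $\bbC^g$-valued trigonometric polynomial with $\int R\cdot\nu\,d\sigma=0$ for all $R\in\scrR(B_1,B_2)$. Testing against constants and partial fractions shows that
\[
\nu=B_1f_1+\ol{B_2f_2},
\]
where $f_1,f_2$ are holomorphic and vanish at $0$. On $\bbT$ we have $|\nu|=|bf_1+\bar f_2|$, so Lemma \ref{lem:embed} applies to $f=(f_1,f_2)$. Also
\begin{equation}\label{eq:pairing}
\int r\cdot\nu\,d\sigma=\int B_1r\cdot f_1\,d\sigma+\ol{\int B_2\bar r\cdot f_2\,d\sigma}.
\end{equation}
We treat the first integral; the second is symmetric.

The function $\kappa=\Theta(B_1r-h_1)$ is holomorphic, and $\|\kappa\|\le1$. Since $\int h_1\cdot f_1\,d\sigma=0$, the first integral equals $\int\psi(\Theta)\,\kappa\cdot f_1\,d\sigma$. As in Wolff's proof of the corona theorem \cite[Chapter VIII]{Ga07}, we apply \eqref{eq:green}. The integral becomes
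\begin{equation}\label{eq:wolff}
\frac2\pi\int_{\mathscr S}\Big(\psi_{w\bar w}(\Theta)\,|\Theta'|^2\,\kappa\cdot f_1+\psi_{\bar w}(\Theta)\,\ol{\Theta'}\,(\kappa'\cdot f_1+\kappa\cdot f_1')\Big)G\,dA,
\end{equation}
where $\mathscr S=\{\frac14\le|\Theta|\le\frac12\}$.

On $\mathscr S\setminus\scrU$ we have $|b|\le1-\delta$. The expression in parentheses is
\[
\lesssim|f||\Theta'|^2+|f||\kappa'|^2+|f'|^2/|f| .
\]
By Lemma \ref{lem:embed}, with $k=\Theta$ and with $k=\kappa$, this part of \eqref{eq:wolff} is $\lesssim\|\nu\|_1$ in modulus.

For $\zeta\in\mathscr S\cap\scrU$ we have $|B_1(\zeta)|\ge\frac12$, and we substitute
\[
f_1(\zeta)=\frac1{B_1(\zeta)}\int\frac{\nu(x)}{1-\zeta\bar x}\,d\sigma(x)
\]
and its derivative into \eqref{eq:wolff}. By Fubini's theorem this part of \eqref{eq:wolff} equals $\int p_1\cdot\nu\,d\sigma$, where $p_1$ does not depend on $\nu$.

To estimate $p_1$, note that $|\Theta'|,|B_1'|,|\kappa'|\le(1-|\zeta|^2)^{-1}$. Also $|\zeta|\ge\frac14$ on $\mathscr S$ by Schwarz's lemma, so $G(\zeta)\lesssim1-|\zeta|^2$ there. Hence $p_1(x)$ is an area integral over $\mathscr S\cap\scrU$ of the kernels
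\[
\frac{1-|\zeta|^2}{1-\zeta\bar x}\qquad\text{and}\qquad\frac{(1-|\zeta|^2)^2\,\bar x}{(1-\zeta\bar x)^2},
\]
with vector coefficients of norm $\lesssim(1-|\zeta|^2)^{-2}$. By \eqref{eq:atoms}, $\|p_1\|_\MM\lesssim\area(\scrU)$.

The second term of \eqref{eq:pairing} gives a function $p_2$ in the same way. With $p=p_1+p_2$ we obtain
\[
\Big|\int(r-p)\cdot\nu\,d\sigma\Big|\lesssim\|\nu\|_1 .
\]
The annihilator of $\scrR(B_1,B_2)$ in $L^1$ has finite codimension, so the trigonometric polynomials in it are dense in it. By duality, the uniform distance from $r-p$ to $\scrR(B_1,B_2)$ is $\lesssim1$.
\end{proof}

\section{Approximation with free poles}\label{sec:free}
\subsection{A dimension-free Jackson inequality}
For scalar functions the next lemma is contained in a theorem of Pekarskii \cite{Pe88}. We need a common denominator and a constant independent of $g$, so we give a proof. It uses the tree splitting that is customary in nonlinear spline approximation.

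\begin{lemma}\label{lem:jackson}
If $\|p\|_\MM\le V$ and $j\ge1$, there is a rational function $R$ of degree at most $j$ with $\|p-R\|\lesssim V/j$.
\end{lemma}
\begin{proof}
We may assume that $V>0$ and that $p$ is a finite sum of atoms. Transfer the problem to $\bbR\cup\{\infty\}$ by the Cayley map.

A \emph{bump} on a compact interval $I$ is a continuous function $\phi:\bbR\to\bbC^g$, supported in $I$, whose derivative has bounded variation. Its \emph{size} is $|I|\Var_\bbR(\phi')$. The size bounds both $\sup|\phi|$ and $|I|\sup|\phi'|$. Let $\|f\|_\flat$ be the infimum of the total size over all representations of $f$ as a countable sum of bumps. This norm is invariant under affine changes of variable, and it dominates the supremum norm.

\emph{Step 1: atoms.} A smooth dyadic partition of unity shows that
\begin{equation}\label{eq:decay}
|h^{(i)}(y)|\le(1+|y|)^{-1-i}\quad(i=0,1,2)\qquad\Longrightarrow\qquad\|h\|_\flat\lesssim1,
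\end{equation}
because the piece at scale $2^k$ has size $\lesssim2^{-k}$. Up to an affine change of variable and a unimodular factor, an atom is $((y-{\rm i})/(y+{\rm i}))^k$ with $|k|\le2$. After subtracting the constant $p(\infty)$ we therefore have $\|p\|_\flat\lesssim V$.

\emph{Step 2: one bump.} For each $\theta>0$ there is $M(\theta)$, independent of $g$, such that every bump of size $c$ is within $\theta c$, in $\|\cdot\|_\flat$, of a rational function of degree at most $M(\theta)$.

To see this, let $\phi$ be a bump on $[0,1]$ and interpolate it linearly at the points $i/L$. The remainder is a sum of $L$ bumps of total size at most $3c/L$. The interpolant is a combination of $L-1$ fixed scalar hat functions, with coefficients of norm at most $c$. So it suffices to show that a hat function is a $\flat$-limit of rational functions. Smoothing its three corners changes it by three bumps of arbitrarily small size. The smoothed function, carried to the circle, is a $C^2$-limit of trigonometric polynomials that vanish at the image of $\infty$. By \eqref{eq:decay}, these converge in $\|\cdot\|_\flat$.

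\emph{Step 3: few bumps.} Let $f$ be a finite sum of bumps of total size at most $V'$, and let $\epsilon>0$. We claim that $f$ is the sum of a function of supremum norm $\lesssim\epsilon$ and of $\lesssim V'/\epsilon$ bumps of total size $\lesssim V'$.

There are two fixed dyadic grids such that every interval lies in an interval of one of them that is at most six times as long (the one-third trick). Treating the grids separately, we may assume $f=\sum_If_I$ over one grid, where $f_I$ is a bump on $I$ of size $c_I$. Consider only intervals contained in some $I$ with $c_I\neq0$. Put
\[
S(I)=\sum_{I'\subseteq I}c_{I'},\qquad L(I)=\lfloor S(I)/\epsilon\rfloor .
\]
Call $I$ \emph{light} if $L(I)=0$, and \emph{heavy} otherwise. The terms $f_I$ with $I$ light sum to at most $\epsilon$ in norm at each point.

The values of $L$ on the two children of $I$ add up to at most $L(I)$. So the heavy intervals split into maximal chains $I_1\supset I_2\supset\dots\supset I_l=J$ of successive children on which $L$ is constant, and the siblings of $I_2,\dots,I_l$ are light. By induction, a heavy $I$ contains at most $2L(I)-1$ such chains. There are thus $\lesssim V'/\epsilon$ chains in all. Since $I_1\setminus J$ contains no heavy interval, these sets are disjoint for different chains.

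For each chain, let $\chi_J$ be the trapezoidal function equal to $1$ on $J$ and to $0$ outside the concentric interval of length $3|J|$. The function $\chi_J\sum_if_{I_i}$ is a bump of size $\lesssim\sum_ic_{I_i}$, because $|I_i|\ge|J|$. The remainder $(1-\chi_J)\sum_{i<l}f_{I_i}$ vanishes outside $I_1\setminus J$ and is bounded by $S(I_1)-S(J)<\epsilon$. This proves the claim.

\emph{Step 4: iteration.} Suppose $\|f\|_\flat<V'$. Truncate a representation of $f$, apply Step 3, and then apply Step 2 with a small absolute $\theta$. We get $f=u+R+\tilde f$ with
\[
\sup|u|\lesssim\epsilon,\qquad\deg R\lesssim V'/\epsilon,\qquad\|\tilde f\|_\flat<V'/4 .
\]
Repeat with $(4^{-k}V',2^{-k}\epsilon)$ for $k=1,2,\dots$. The errors sum to $\lesssim\epsilon$, and the degrees sum to $\lesssim V'/\epsilon$. Take $f=p$ and let $\epsilon$ be a large absolute multiple of $V/j$.
\end{proof}

\subsection{Removing poles with small Hankel singular values}
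For a subspace $\mathcal M\subset H^2$ with orthonormal basis $e_1,\dots,e_\ell$, put $K_{\mathcal M}(z)=\sum_j|e_j(z)|^2$. Then $(1-|z|^2)K_{\mathcal M}(z)$ is the squared norm of the projection onto $\mathcal M$ of the normalized Szeg\H o kernel $k_z(x)=\sqrt{1-|z|^2}/(1-\bar zx)$.

\begin{lemma}\label{lem:area}
The set $\{z\in\bbD:(1-|z|^2)K_{\mathcal M}(z)\ge\frac12\}$ has hyperbolic area $\lesssim\dim\mathcal M$.
\end{lemma}
\begin{proof}
Let $e=(e_1,\dots,e_\ell)$. We have $|e(z)|^2\le(1-|z|^2)^{-1}$, so $|e'(z)|^2\lesssim(1-|z|)^{-3}$ by Cauchy's estimate. The Littlewood--Paley identity gives $\int(1-|z|)|e'|^2dA\lesssim\ell$. Apply Hardy's inequality in $L^4$ along radii, noting that $|e|+|e'|\lesssim1$ for $|z|\le\frac12$. For $\ell\ge1$ this gives
\[
\int_\bbD|e|^4dA\lesssim1+\int_\bbD(1-|z|)^4|e'|^4dA\lesssim1+\int_\bbD(1-|z|)|e'|^2dA\lesssim\ell .
\]
On the set in question, $(1-|z|^2)^{-2}\le4|e|^4$. For $\ell=0$ the set is empty.
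\end{proof}

The following Bernstein inequality is classical for scalar functions \cite{Pel03}. The proof by pseudoanalytic extension follows Dyn'kin \cite{Dy97}.

\begin{lemma}\label{lem:bernstein}
Let $u$ be rational with no poles on $\bbT$, and let $u_{\rm in}$ be the sum of its principal parts in $\bbD$. Then $\|u_{\rm in}\|_\MM\lesssim\|u\|\deg u_{\rm in}$. The same holds for $u-u_{\rm in}$.
\end{lemma}
\begin{proof}
Let $B$ be the Blaschke product whose zeros are the poles of $u$ in $\bbD$. Then $\kappa=Bu$ is holomorphic and $\|\kappa\|=\|u\|$. The Cauchy and Stokes formulas give
\[
u_{\rm in}(x)=\frac1\pi\int_{\{|B|\le1/2\}}\frac{\kappa(\zeta)\,\psi_{\bar w}(B(\zeta))\,\ol{B'(\zeta)}}{x-\zeta}\,dA(\zeta),\qquad|x|\ge1 .
\]
By \eqref{eq:atoms}, $\|u_{\rm in}\|_\MM\lesssim\|u\|\area\{|B|\le\frac12\}$. Apply Lemma \ref{lem:area} to $\mathcal M=H^2\ominus BH^2$, for which $(1-|z|^2)K_{\mathcal M}=1-|B|^2$. The last assertion follows by conjugation.
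\end{proof}

For a bounded $\bbC^g$-valued $u$, let $N(u,\gamma)$ be the number of singular values greater than $\gamma$ of the Hankel operator $h\mapsto\mathsf P_-(uh)$ on scalar $H^2$. We use Glover's form of the Adamjan--Arov--Krein theorem \cite[Theorems 6.3 and 7.2]{Gl84}, transferred to the disk. It is applied to a single column, whose McMillan degree is the degree in our sense.

\begin{theorem}[Glover]\label{thm:glover}
Let $\phi$ be a $\bbC^g$-valued rational function with all poles in $\bbD$, and let $k=N(\phi,\gamma)$, where $\gamma>0$. Then $\phi=\phi_1+\phi_2+u$ with $\|u\|\le\gamma$. Here $\phi_1$ is rational of degree at most $k$ with poles in $\bbD$, and $\phi_2$ is rational of degree at most $\deg\phi-k$ with poles outside $\ol\bbD$.
\end{theorem}

Call $R$ \emph{symmetric} if $R(1/x)=R(x)$.

\begin{proposition}\label{prop:reduce}
Let $\ell\ge1$, and let $R$ be rational, with no poles on $\bbT$, such that
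\[
\deg R\le n+\ell,\qquad N(R,\gamma)+N(\bar R,\gamma)\le n-\ell .
\]
Then $\|R-\tilde R\|\lesssim\gamma$ for some $\tilde R$ of degree at most $n$. If $R$ is symmetric and $n$ is even, $\tilde R$ can be chosen symmetric.
\end{proposition}
\begin{proof}
Put $k=N(R,\gamma)+N(\bar R,\gamma)$. Apply Theorem \ref{thm:glover} to $R_{\rm in}$ and to the conjugate of $R-R_{\rm in}$. In each application, $\phi_2$ equals $-(u-u_{\rm in})$ up to a constant. So Lemma \ref{lem:bernstein} gives $\|\phi_2\|_\MM\lesssim\gamma\deg\phi_2$. Adding the two decompositions, we find $R_1$ and $p$ with
\[
\|R-R_1-p\|\le2\gamma,\qquad\deg R_1\le k,\qquad\|p\|_\MM\lesssim\gamma(n+\ell-k)\le2\gamma(n-k).
\]
Since $n-k\ge1$, Lemma \ref{lem:jackson} approximates $p$ to within $\lesssim\gamma$ by a function of degree at most $n-k$. Add this function to $R_1$.

In the symmetric case, write $R(x)=\phi(x)+\phi(1/x)$, with the poles of $\phi$ in $\bbD$. Decompose $\phi$ and use the same decomposition for $\phi(1/x)$. Then $R_1$ and $p$ are symmetric and $k$ is even. Use Lemma \ref{lem:jackson} with $j=(n-k)/2$, and average the approximant with its composition with $1/x$.
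\end{proof}

\section{The duality gap on circles and intervals}\label{sec:gap}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\scrB$ be a circle, a closed circular arc or a compact line segment, and let $F:\scrB\to\bbC^{s\times t}$ be continuous. Then, for every $n\ge0$,
\[
d_n(\scrB)\le\eta_n(\scrB)\le C\,d_n(\scrB).
\]
\end{theorem}
\begin{proof}
The first inequality is weak duality \cite[Theorem 2.3]{ZZZH25}. For the second, first let $\scrB=\bbT$. Take $\tau>d_n(\bbT)$ and rescale $F$ so that $\tau=1$. It suffices to find a rational function of degree at most $n$ within $\lesssim1$ of $F$.

\emph{Step 1: an approximant of degree $2n$.} Take $(P_i,q_i)$ from Lemma \ref{lem:dual}. By the Fej\'er--Riesz theorem, $\sum_i|q_i|^2=|a|^2$ on $\bbT$, where $a$ has degree at most $n$ and no zeros in $\ol\bbD$. On $\bbT$ define
\[
\Theta=x^n\bar a/a,\qquad\theta_i=q_i/a,\qquad\pi_i=P_i/a,\qquad r=\sum_i\pi_i\bar\theta_i .
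\]
Then $\Theta$ is a Blaschke product of degree exactly $n$. The functions $\theta_i,\pi_i,\Theta\bar\theta_i,\Theta\bar\pi_i$ are holomorphic, so $r\in\scrR(\Theta,\Theta)$. Since $\sum_i|\theta_i|^2=1$, we have pointwise
\[
\sum_i|F\theta_i-\pi_i|^2=|F-r|^2+\sum_i|r\theta_i-\pi_i|^2 .
\]
By \eqref{eq:sdp} it follows that
\begin{equation}\label{eq:r}
\|F-r\|\le1,\qquad\sum_i|r\theta_i-\pi_i|^2\le1\ \text{ on }\bbT .
\end{equation}

\emph{Step 2: two nearly orthogonal subspaces.} Let $\mathcal K=H^2\cap\Theta H^2_-$, a space of dimension $n$. On scalar $L^2(\bbT)$ define
\[
\Gamma_1h=\mathsf P_-(r\,\mathsf P_+h),\qquad\Gamma_2h=\mathsf P_+\big(r\,\mathsf P_-(\bar\Theta h)\big).
\]
Both operators vanish on $\mathcal K^\perp=H^2_-\oplus\Theta H^2$. Let $\mathcal V_j(\gamma)\subset\mathcal K$ be the span of the right singular vectors of $\Gamma_j$ with singular values greater than $\gamma$. The two dimensions are $N(r,\gamma)$ and $N(\bar r,\gamma)$. Each $v_j\in\mathcal V_j(\gamma)$ has the form $\Gamma_j^*w_j$, with $w_j$ in the range of $\Gamma_j$ and $\|w_j\|_2\le\|v_j\|_2/\gamma$.

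If $h_i\in H^2$, then $\pi_ih_i$ has entries in $H^2$, and so
\[
\sum_i\langle v_1,\theta_ih_i\rangle=\Big\langle w_1,\sum_i(r\theta_i-\pi_i)h_i\Big\rangle .
\]
By \eqref{eq:r}, this gives $\sum_i\|\mathsf P_+(\bar\theta_iv_1)\|_2^2\le\|w_1\|_2^2$. If $h_i\in H^2_-$, then $\bar\Theta\theta_ih_i$ and the entries of $\bar\Theta\pi_ih_i$ lie in $H^2_-$, and so
\[
\sum_i\langle v_2,\theta_ih_i\rangle=\Big\langle w_2,\bar\Theta\sum_i(r\theta_i-\pi_i)h_i\Big\rangle .
\]
This gives $\sum_i\|\mathsf P_-(\bar\theta_iv_2)\|_2^2\le\|w_2\|_2^2$. Now split each term of $\langle v_1,v_2\rangle=\sum_i\langle\bar\theta_iv_1,\bar\theta_iv_2\rangle$ into its $\mathsf P_+$ and $\mathsf P_-$ parts. We obtain
\begin{equation}\label{eq:angle}
|\langle v_1,v_2\rangle|\le\|w_1\|_2\|v_2\|_2+\|v_1\|_2\|w_2\|_2\le\frac2\gamma\|v_1\|_2\|v_2\|_2 .
\end{equation}
In particular, $N(r,\gamma)+N(\bar r,\gamma)\le n$ for $\gamma\ge4$.

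\emph{Step 3: choice of poles.} Apply Theorem \ref{thm:glover} with $\gamma=4$ to $r_{\rm in}$ and to $(\bar r)_{\rm in}$. Let $B_1,B_2$ be the Blaschke products whose zeros are the poles of the two functions $\phi_1$. Then $\deg B_1+\deg B_2\le n$, and there are holomorphic $h_1,h_2$ with
\begin{equation}\label{eq:B12}
\|B_1r-h_1\|\le4,\qquad\|B_2\bar r-h_2\|\le4 .
\end{equation}
Let $\scrU$ be as in Proposition \ref{prop:absorb}. Put
\[
\mathcal M=\mathcal K\ominus\big(\mathcal V_1(32)+\mathcal V_2(32)\big),\qquad\ell=\dim\mathcal M=n-N(r,32)-N(\bar r,32).
\]

\emph{Step 4: the bound $\area(\scrU)\lesssim\ell$.} Fix $z\in\scrU$. The projection of $k_z$ onto $\mathcal K$ is $k=(1-\ol{\Theta(z)}\Theta)k_z$. It satisfies $\frac34\le\|k\|_2^2\le1$, and $|k|\le\frac32|k_z|$ on $\bbT$. For $j=1,2$,
\[
\|(1-\ol{B_j(z)}B_j)k_z\|_2^2=1-|B_j(z)|^2\le2\delta=\tfrac1{144}.
\]
Hence $k$ is within $\frac18$ in $L^2$ of $\ol{B_1(z)}B_1k$, and also of $B_2(z)\bar B_2k$. Since $k\in H^2$ and $\bar\Theta k\in H^2_-$, \eqref{eq:B12} gives
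\[
\|\Gamma_1(B_1k)\|_2\le4,\qquad\|\Gamma_2(\bar B_2k)\|_2\le4 .
\]
So for $v_j\in\mathcal V_j(32)$,
\[
|\langle k,v_j\rangle|\le\big(\tfrac4{32}+\tfrac18\big)\|v_j\|_2=\tfrac14\|v_j\|_2 .
\]
By \eqref{eq:angle}, $\|v_1\|_2+\|v_2\|_2\le2\|v_1+v_2\|_2$. The projection of $k$ onto $\mathcal V_1(32)+\mathcal V_2(32)$ therefore has norm at most $\frac12$. Thus
\[
(1-|z|^2)K_{\mathcal M}(z)\ge\tfrac34-\tfrac14=\tfrac12 .
\]
Lemma \ref{lem:area} gives $\area(\scrU)\lesssim\ell$. If $\ell=0$, then $\scrU$ is empty.

\emph{Step 5: conclusion for the circle.} Proposition \ref{prop:absorb} provides $R\in\scrR(B_1,B_2)$ and $p$ with
\[
\|r-R-p\|\lesssim1,\qquad\deg R\le n,\qquad\|p\|_\MM\lesssim\ell .
\]
If $\ell=0$, then $p=0$, and we are done by \eqref{eq:r}. Otherwise approximate $p$ by Lemma \ref{lem:jackson} with $j=\ell$. This gives $R'$ of degree at most $n+\ell$ with $\|r-R'\|\le C_1$, an absolute constant. The Hankel singular values of $R'$ and $r$ differ by at most $C_1$, and so do those of their conjugates. Hence
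\[
N(R',32+C_1)+N(\ol{R'},32+C_1)\le n-\ell .
\]
Proposition \ref{prop:reduce} yields a function of degree at most $n$ within $\lesssim1$ of $R'$, and therefore of $F$.

\emph{Step 6: the interval.} Let $\scrB=[-1,1]$ and $J(x)=(x+1/x)/2$. If $(P_i,q_i)$ satisfy \eqref{eq:sdp} for $F$, then the polynomials $x^nP_i(J(x))$ and $x^nq_i(J(x))$ satisfy it for $F\circ J$ on $\bbT$, with degree $2n$. Run Steps 1--5 with $2n$ in place of $n$.

The function $r$ is now symmetric. So $N(r,\gamma)=N(\bar r,\gamma)$ and $\ell$ is even. In \eqref{eq:B12} we may take $B_2(x)=\ol{B_1(\bar x)}$, and then $\scrR(B_1,B_2)$ is invariant under $x\mapsto1/x$. By averaging we may take $R$ and $p$ symmetric. If $\ell>0$, use Lemma \ref{lem:jackson} with $j=\ell/2$ and symmetrize to get $R'$, and then apply the symmetric form of Proposition \ref{prop:reduce}. The result is a symmetric rational function of degree at most $2n$. It equals $\tilde R\circ J$ for some $\tilde R\in\scrR_n$.

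All the other sets in the statement are M\"obius images of $\bbT$ or $[-1,1]$.
\end{proof}

\begin{corollary}\label{cor:nodes}
Under the assumptions of Theorem \ref{thm:main}, there are at most $(2st+2)(2n+1)$ nodes $x_k\in\scrB$, depending on $F$ and $n$, and a probability vector $\bw$, such that
\[
\sum_kw_kH_\tau(x_k)\succeq0\qquad\text{for }\tau=\eta_n(\scrB)/C .
\]
Every finite set $\scrX\subset\scrB$ containing these nodes satisfies
\[
\eta_n(\scrB)/C\le d_n(\scrX)\le\eta_n(\scrX)\le\eta_n(\scrB).
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main}, Lemma \ref{lem:dual}(ii), \eqref{eq:ruttan} and weak duality.
\end{proof}

\section{Algorithm and guarantee for analytic functions on the disk}\label{sec:algorithm}
Let $\mathfrak C_A(\ol\bbD)$ be the class of functions continuous on $\ol\bbD$ and analytic in $\bbD$. An approximant with finite error on $\ol\bbD$ has no poles there. For such $F$, consider the relaxation
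\begin{equation}\label{eq:relax}
\gamma_n:=\inf_{A,T}\|F-T/A\| .
\end{equation}
Here $A$ and $T$ are trigonometric polynomials of degree at most $n$, with $A$ scalar and positive on $\bbT$, and $T$ matrix-valued. For fixed $\gamma$, the constraint $|FA-T|\le\gamma A$ is convex in $(A,T)$. Step 1 of the proof of Theorem \ref{thm:main} shows that
\begin{equation}\label{eq:chain}
\gamma_n^2\le d_n(\bbT)\le\eta_n(\bbT)\le\eta_n(\ol\bbD).
\end{equation}
For scalar $F$, the relaxation \eqref{eq:relax} and the procedure below are those of \cite{Me06,SMD08}. What is new is the guarantee.

\begin{algorithm}[ht]
\caption{Near-best approximation of $F\in\mathfrak C_A(\ol\bbD)$, following \cite{Me06,SMD08}}\label{alg}
\begin{algorithmic}[1]
\STATE (Relaxation) By bisection on $\gamma$, find $A,T$ with $\|F-T/A\|\le2\gamma_n$.
\STATE (Denominator) Factor $A=|a|^2$ on $\bbT$, where $\deg a\le n$ and $a$ has no zeros in $\ol\bbD$.
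\STATE (Numerator) Minimize $\|F-P/a\|$ over $\deg P\le n$, to within a factor $2$, and return $\hat R=P/a$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:disk}
There is an absolute constant $C$ with the following property. Let $F\in\mathfrak C_A(\ol\bbD)$ be $s\times t$ matrix-valued. Let $a$ be any polynomial of degree at most $n$ with no zeros in $\ol\bbD$, and let $T$ be any $s\times t$ trigonometric polynomial of degree at most $n$. Then
\begin{equation}\label{eq:fixed}
\min_{\deg P\le n}\ \max_{x\in\ol\bbD}\Big\|F(x)-\frac{P(x)}{a(x)}\Big\|_{\rm F}\le C\,\Big\|F-\frac T{|a|^2}\Big\| .
\end{equation}
In particular, if $F\notin\scrR_n$, the output of Algorithm \ref{alg} has no poles in $\ol\bbD$, and its error on $\ol\bbD$ is at most $4C\,\eta_n(\ol\bbD)^{1/2}$.
\end{theorem}
\begin{proof}
Put $\Theta=x^n\bar a/a$ and $r=T/|a|^2$, so that $r\in\scrR(\Theta,\Theta)$. Let $\gamma>\|F-r\|$. Apply Proposition \ref{prop:absorb} with
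\[
B_1=1,\qquad B_2=\Theta,\qquad h_1(x)=F(\varrho x),\qquad h_2=\Theta\bar r,
\]
where $\varrho<1$ is close to $1$. The set $\scrU$ is empty, because $B_1B_2=\Theta$. Also $\scrR(1,\Theta)=\{P/a:\deg P\le n\}$. Hence $\|r-P/a\|\lesssim\gamma$ for some $P$. The maximum principle for the subharmonic function $|F-P/a|$ gives \eqref{eq:fixed}.

By \eqref{eq:fixed}, $\eta_n(\ol\bbD)\le C^2\gamma_n^2$. If $F\notin\scrR_n$, then $\eta_n(\ol\bbD)>0$, since a minimax approximant exists \cite[Theorem 2.1]{ZZ26}. So $\gamma_n>0$ and the first step of the algorithm is possible. The error bound follows from \eqref{eq:fixed} and \eqref{eq:chain}.
\end{proof}

The next statement is a counterpart of \cite[Theorem 4.2]{ZZ26} on the disk. It loses a constant factor, but does not assume Ruttan's condition.

\begin{corollary}\label{cor:disk}
For every $F\in\mathfrak C_A(\ol\bbD)$ and every $n$, there is a set $\scrX\subset\bbT$ of at most $(2st+2)(2n+1)$ nodes such that
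\[
d_n(\scrX)\le\eta_n(\scrX)\le\eta_n(\ol\bbD)\le C^2\,d_n(\scrX),
\]
with $C$ as in Theorem \ref{thm:disk}.
\end{corollary}
\begin{proof}
Use $\eta_n(\ol\bbD)\le C^2\gamma_n^2$, together with \eqref{eq:chain} and Lemma \ref{lem:dual}(ii).
\end{proof}

Suppose that $F$ is a stable transfer function with a single input or a single output. Then our degree is the McMillan degree and our norm is the $H^\infty$ norm. So Algorithm \ref{alg} solves $H^\infty$ model reduction to within an absolute constant. Continuous-time systems are covered by the Cayley map. If $F$ has real coefficients, averaging $(A,T)$, and afterwards $P$, with their conjugate reflections gives a real reduced model with the same guarantee.

For rational $F$, each constraint in Steps 1 and 3 says that a Hermitian rational matrix function, affine in the unknowns, is positive semidefinite on $\bbT$. By the Kalman--Yakubovich--Popov lemma, these are semidefinite programs of size polynomial in $n$, $st$ and $\deg F$. We do not analyze their bit complexity.

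\section{Concluding remarks}\label{sec:conclude}
On circles, arcs and segments, the dual optimum determines the minimax error of type $(n,n)$ up to a universal factor. The failure of Ruttan's condition therefore has bounded cost, whatever the degree and the matrix size. For analytic functions on the disk, a known convex procedure produces an approximant that is optimal up to such a factor.

Several questions remain. The constants produced by our proofs are large, and their best values are unknown. Theorem \ref{thm:main} concerns the dual optimal value; we do not claim that the quotient returned by {\sf m-d-Lawson} is near-best when strong duality fails. The nodes in Corollaries \ref{cor:nodes} and \ref{cor:disk} depend on $F$, and we do not know how to prescribe them in advance. We have also not treated unequal numerator and denominator degrees, general curves, or model reduction by McMillan degree for systems with several inputs and several outputs.

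\end{document}
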